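# Learning Causal Graphs without Labels: Identification, Stability and Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract:** Supervised causal learning trains a classifier on many data sets, each labeled with its causal structure. Such labels are unreliable, and correcting them ordinarily requires the mislabeling probabilities. We show that independence of causal mechanisms can replace the labels altogether. The data sets may come from any finite number of unknown populations, each with its own directed acyclic graph on $d$ variables and its own nonparametric laws for the mechanisms. Under compactness, faithfulness and variability conditions, the unlabeled data sets determine the joint distribution of data set and graph, even when Markov equivalent graphs generate overlapping data. When the number of populations is known and their mechanism laws are linearly independent, the inverse map is Lipschitz in total variation. We deduce that mislabeling probabilities are identified without validation data, and that the Bayes risk is attainable without labels. For categorical variables with smooth mechanism laws and large enough data sets, the joint distribution has the same minimax rate with and without labels.

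*Key words:* causation learning, directed acyclic graph, identifiability, kernel mean embedding, label noise.

## 1. Introduction

Causal discovery can be treated as a prediction problem in which the input is a data set and the output is the causal structure behind it. Lopez-Paz et al. (2015) gave this approach a learning theory for pairs of variables, using kernel mean embeddings. Later work predicts whole graphs (Lorch et al. 2022; Qiao et al. 2026). The weak point is the supply of labels. The causal structure of a real data set is seldom known, so training relies on simulation or on fallible annotation.

Hu and Yi (in press) studied the second option. They bounded the damage caused by ignoring mislabeling, and they constructed a corrected loss for instance-independent noise with known probabilities; see also Natarajan et al. (2013). Their discussion raises three problems: unknown mislabeling probabilities with no validation data, noise that varies across instances, and labels that are directed acyclic graphs (DAGs). In general classification, unknown noise rates are identified only under extra conditions such as mutual irreducibility of the classes (Scott, Blanchard and Handy 2013).

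A causal label, however, is more than the name of a class. According to the principle of *independent causal mechanisms* (Schölkopf et al. 2012), it says which conditional distributions vary independently from one data set to another. We ask whether this property determines the labels of a collection in which many graphs are mixed.

Existing results do not settle the question. Huang et al. (2020), Guo et al. (2023) and Reizinger et al. (2024) use independently varying mechanisms to identify one graph shared by all data sets. Dhir, Power and van der Wilk (2024) choose a causal direction for each data set, given priors for both directions. Saeed, Panigrahi and Uhler (2020) and Varıcı et al. (2024) mix DAGs over individual observations, and rely on conditional independence tests or interventions. The theory of nonparametric product mixtures (Hall and Zhou 2003; Allman, Matias and Rhodes 2009) requires all components to be products in the same coordinates. Here as many as $d!$ Markov equivalent graphs give products in different, nonlinearly related coordinates. Telling them apart two at a time is insufficient, since a mixture can also lose identifiability through a linear relation among three or more components (Yakowitz and Spragins 1968).

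Working in the two-stage sampling framework of Lopez-Paz et al. (2015) and Hu and Yi (in press), we (1) prove that unlabeled data sets determine the posterior distribution of the full graph, (2) establish a Lipschitz bound for this inverse problem, (3) identify the mislabeling probabilities, (4) construct a classifier that attains the Bayes risk without labels, and (5) obtain rates that match those available with correct labels.

Section 2 introduces the model, and Section 3 states the main theorems. Section 4 treats label noise, and Section 5 develops the learning methods. Section 6 examines the conditions, and Section 7 lists limitations. All proofs are in the supplementary material that follows the references.

## 2. Learning Framework

### 2.1 Notation and Data Format

Let $d\ge2$, $[d]=\{1,\dots,d\}$ and $Z=(X_1,\dots,X_d)$. Each $X_j$ takes values in a compact metric space $\mathcal X_j$ with at least two points, equipped with a reference probability measure $dx_j$ of full support. Thus $X_j$ may be categorical, continuous or vector valued.

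Let $\mathcal P$ be the set of strictly positive continuous densities for $Z$, with the supremum norm. We identify a distribution with its density and write $p_{A\mid B}$ for the conditional density of $X_A$ given $X_B$. For a signed measure $D$, its variation measure is $|D|$, and $\|D\|$ is the total mass of $|D|$.

A *mother distribution* $\mathcal M$ is the law of a pair $(P,G)$, where $P\in\mathcal P$ and $G$ is a DAG on $[d]$. Put

$$M_G=\mathcal M(\,\cdot\times\{G\}),\qquad M=\sum_G M_G .$$

We call $M$ the *unlabeled law*. Primes and superscripts on $\mathcal M$ carry over to $M_G$ and $M$. In particular, $\|\mathcal M-\mathcal M'\|=\sum_G\|M_G-M'_G\|$.

The pairs $(P_i,G_i)$, $i=1,\dots,n$, are drawn independently from $\mathcal M$. We observe a sample $\mathcal S_i$ of $m_i$ independent draws from $P_i$, and we set $m=\min_i m_i$. A binary causal label is a function $l(G)\in\{-1,1\}$, such as whether $X_1$ is an ancestor of $X_2$.

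Let $k$ be a continuous characteristic kernel with $\sup_z k(z,z)\le1$. Write $\mu_k(P)$ for the mean embedding of $P$ in its reproducing kernel Hilbert space $\mathcal H_k$, and $\mu_k(P_{\mathcal S_i})$ for the empirical embedding. A variance calculation gives

$$\mathbb E\{\|\mu_k(P_{\mathcal S_i})-\mu_k(P_i)\|_{\mathcal H_k}\mid P_i\}\le m^{-1/2}.\tag{2.1}$$

### 2.2 Populations with Independent Mechanisms

For a DAG $G$ with parent sets $\mathrm{pa}(j)$, let $\mathcal P_G$ consist of the densities with $p=\prod_jp_{j\mid\mathrm{pa}(j)}$. The $d$ factors are the *mechanisms*. They identify $\mathcal P_G$ homeomorphically with a product of $d$ spaces of conditional densities.

A density is *faithful* to $G$ if its conditional independences are exactly the d-separations of $G$ (Lauritzen 1996). DAGs with the same d-separations are *Markov equivalent*. They have the same set $\mathcal P_G$ and the same skeleton (Verma and Pearl 1990).

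**Definition.** A *$G$-population* is a probability measure on $\mathcal P_G$ under which the $d$ mechanisms are independent. A mother distribution is *admissible with $K$ populations* if

$$\mathcal M=\sum_{c=1}^K\pi_c\,Q_c\otimes\delta_{G_c},\qquad \pi_c>0,\tag{2.2}$$

where $Q_c$ is a $G_c$-population and $Q_c$-almost every density is faithful to $G_c$.

The independence in this definition is the global independence of Spiegelhalter and Lauritzen (1990). All ingredients of (2.2) are unknown, and population membership is not observed. Several populations may share a graph. The mechanisms may therefore be dependent given $G$, through a latent factor such as the scientific domain of the data set.

## 3. Causation Learning Theory without Labels

**Theorem 1.** *Let $\mathcal M$ be admissible, and assume that every population in (2.2) satisfies the following conditions:*

*(R1). The support of $Q_c$ is a compact subset of $\mathcal P$, and each of its points is faithful to $G_c$;*

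*(R2). For every node $j$, every nonconstant continuous function $h$ on $\mathcal X_j$, and every nonzero finite signed measure $\lambda$ on $\mathcal X_{\mathrm{pa}(j)}$, the random variable*

$$\iint h(x_j)\,p_{j\mid\mathrm{pa}(j)}(x_j\mid x_{\mathrm{pa}(j)})\,dx_j\,\lambda(dx_{\mathrm{pa}(j)})$$

*has no atoms under $Q_c$. Here $\mathcal X_\emptyset$ is a single point.*

*Then:*

*(a). If $\mathcal M'$ is admissible, with any finite number of populations, and $M'=M$, then $\mathcal M'=\mathcal M$.*

*(b). If $\mathcal M^1,\mathcal M^2,\dots$ are admissible with a bounded number of populations and $\|M^\nu-M\|\to0$, then $\|\mathcal M^\nu-\mathcal M\|\to0$.*

The proof is in Section S3. We call $\mathcal M$ *regular* when it satisfies the hypotheses of Theorem 1. The competitors in (a) and (b) need not be regular.

Part (a) shows that the unlabeled law determines the posterior $\mathbb P(G\mid P)=dM_G/dM$. It therefore determines the Bayes classifier and the Bayes risk for every causal question about $G$. This risk can be positive, because populations with Markov equivalent graphs may overlap. The theorem recovers everything that an unlimited supply of correct labels would reveal about the law of $(P,G)$.

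Condition (R1) is a form of strong faithfulness. Condition (R2) says that mechanisms really vary between data sets. For categorical variables it holds whenever the conditional probability tables have Lebesgue densities, which need not be smooth.

For an example on general spaces, start from any density faithful to $G$ and add $\varepsilon\sum_a2^{-a}\eta_ae_a$ to each mechanism. Here all the $\eta_a$ are independent and uniform on $[-1,1]$, and the $e_a$ are dense in the unit ball of the continuous functions of $(x_j,x_{\mathrm{pa}(j)})$ that integrate to zero in $x_j$. The functional in (R2) is nonzero on some $e_a$, so (R2) holds. Faithfulness is an open condition in $\mathcal P_G$, so (R1) holds for small $\varepsilon$.

The proof reweights data sets by powers of $p(x)/p(x')$, where $x$ and $x'$ differ only at one node $u$. Such weights preserve the product structure of every graph at once. If $u$ is a root, suitable large powers concentrate the marginal odds of $X_u$ near finitely many values. If $u$ descends from another root, that root's mechanism is unaffected and keeps those odds spread out. Powers on widely separated scales thus make the contributions of different roots almost mutually singular, which rules out cancellation. We then repeat the argument along a topological order.

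The next theorem makes the identification quantitative.

**Theorem 2.** *For each $G$, fix a compact and possibly empty set $\mathcal C_G$ of densities faithful to $G$. Let $\mathfrak M$ be a set of regular mother distributions that is compact in total variation. Assume that each member has exactly $K$ populations, has $M_G$ supported in $\mathcal C_G$, and satisfies:*

*(R3). For each graph $G$ and node $j$, the laws of the $j$th mechanism in the populations with graph $G$ are linearly independent.*

*Then there is a finite constant $C_{\mathfrak M}$ such that, for every $\mathcal M\in\mathfrak M$ and every admissible $\mathcal M'$ with at most $K$ populations,*

$$\|M-M'\|\le\|\mathcal M-\mathcal M'\|\le C_{\mathfrak M}\,\|M-M'\|.\tag{3.3}$$

The proof is also in Section S3. The set $\mathfrak M$ may be a single point, and (R3) is automatic when each graph has at most one population. The mechanism laws of $\mathcal M'$ are subject to no smoothness or parametric restriction. By (3.3), any fit to the unlabeled data sets within this model estimates the labeled distribution with the same accuracy, up to a constant.

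## 4. Identifying the Mislabeling Probabilities

Suppose that each data set carries a reported label $l^*$ with finitely many possible values. It may be a reported graph or a binary answer. Theorem 1 does not involve $l^*$, so the Bayes classifier is identified under arbitrary instance-dependent noise. When the noise depends only on the true graph, the noise process is identified as well.

**Corollary 1.** *Let $\mathcal M$ be regular, and suppose that $\mathbb P(l^*=b\mid P,G)=T(G,b)$. Within the admissible model, the law of $(P,l^*)$ determines $T(G,\cdot)$ for every $G$ of positive probability. In particular, it determines $\mathbb P(l^*=a\mid l=a)$ and $\mathbb P(l=a\mid l^*=a)$ for any binary label $l=l(G)$, whenever these are defined.*

The proof is in Section S4. The last two quantities are the probabilities that Hu and Yi (in press) take as known. Corollary 1 uses no validation sample, and $T$ need not be invertible or diagonally dominant.

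## 5. Training without Labels

### 5.1 A Consistent Classifier

Hu and Yi (in press) suggest minimizing the worst-case risk over a user-specified set of noise probabilities. Theorem 1 lets us use a set of mother distributions instead, computed from the data and shrinking to the truth.

Fix compact sets $\mathcal C_G^1\subseteq\mathcal C_G^2\subseteq\cdots$ of densities faithful to $G$. Let $\mathfrak M_r$ consist of the admissible mother distributions with at most $r$ populations and with each $M_G$ supported in $\mathcal C_G^r$.

For instance, $\mathcal C_G^r$ may consist of the $r$-Lipschitz densities in $\mathcal P_G$ that are at least $1/r$ and lie at distance at least $1/r$ from the unfaithful ones. Then $\bigcup_r\mathfrak M_r$ contains every regular $\mathcal M$ whose densities have a common Lipschitz constant. For categorical variables this is every regular $\mathcal M$.

A *rule* $f$ maps $\mathcal H_k$ to probability vectors indexed by DAGs. Its risk is $R_{\mathcal M}(f)=\mathbb E\{1-f_G(\mu_k(P))\}$, and $R_0$ is the infimum over measurable rules. Choose rules $f_1,f_2,\dots$ that are uniformly dense among the continuous rules on each compact set $\mu_k(\bigcup_G\mathcal C_G^r)$, where $f_a$ has $L_a$-Lipschitz coordinates. Such a list exists by separability and the density of Lipschitz functions.

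Fix any DAG $G^\circ$. For laws $F,F'$ on $\mathcal H_k$, put

$$\varrho(F,F')=\sum_{a\ge1}\frac{2^{-a}}{1+L_a}\Big|\int f_{a,G^\circ}\,d(F-F')\Big| .$$

Laws on $\mathcal P$ are carried to $\mathcal H_k$ by $\mu_k$. The procedure has three steps.

- **Step 1.** Let $F_n$ be the empirical law of $\mu_k(P_{\mathcal S_1}),\dots,\mu_k(P_{\mathcal S_n})$, and set $\varepsilon=(n^{-1/2}+m^{-1/2})^{1/2}$.
- **Step 2.** Let $\mathcal B=\{\mathcal M'\in\mathfrak M_r:\varrho(M',F_n)\le\varepsilon\}$, with the least $r$ for which this set is nonempty. If there is no such $r$, return $f_1$.
- **Step 3.** Among $a\le n$, return the rule $f_a$ that minimizes $\sup_{\mathcal M'\in\mathcal B}R_{\mathcal M'}(f_a)+L_am^{-1/2}$.

**Theorem 3.** *Let $\mathcal M\in\bigcup_r\mathfrak M_r$ be regular. Apply the returned rule to the empirical embedding of a new data set with at least $m$ observations. The probability of predicting the wrong graph tends to $R_0$ as $\min(n,m)\to\infty$.*

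The proof is in Section S4. Neither (R3) nor knowledge of $K$ is needed, and $n$ and $m$ may grow at any relative speed.

### 5.2 Rates of Convergence

Let $\mathcal M^1,\dots,\mathcal M^N$ be admissible candidates with at most $K$ populations, for example a net of a larger model. We assume:

*(R4). There are a probability measure $\Lambda$ on $\mathcal P$ and $L$-Lipschitz functions $h_c$ on $\mathcal H_k$ such that $M^c(dp)=h_c(\mu_k(p))\,\Lambda(dp)$ for $c=1,\dots,N$.*

We adapt the minimum distance estimator of Yatracos (1985); see also Devroye and Lugosi (2001). With $\operatorname{sign}(0)=1$, let

$$\hat\psi_{ab}=\frac1n\sum_{i=1}^n\operatorname{sign}\{(h_a-h_b)(\mu_k(P_{\mathcal S_i}))\}.$$

Let $\psi_{ab}(F)$ be the expectation of this statistic when the $P_i$ have law $F$. Define $\hat{\mathcal M}$ as the candidate $\mathcal M^c$ that minimizes $\max_{a,b}|\hat\psi_{ab}-\psi_{ab}(M^c)|$.

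**Theorem 4.** *Assume (R4), let $\mathcal M$ belong to a class $\mathfrak M$ as in Theorem 2, and put*

$$\Gamma=3\min_c\|M^c-M\|+2\sqrt{\frac{2\log(2N^2)}n}+\frac{4L}{\sqrt m}.$$

*Then:*

*(a). $\mathbb E\|\hat{\mathcal M}-\mathcal M\|\le C_{\mathfrak M}\Gamma$.*

*(b). For any class of classifiers and any loss with values in $[0,B]$, a classifier that minimizes the risk under $\hat{\mathcal M}$ has expected excess risk at most $BC_{\mathfrak M}\Gamma$ under $\mathcal M$, relative to that class.*

*(c). If the $P_i$ are instead drawn from an arbitrary law $M^\dagger$, both bounds hold with $\Gamma+2\|M^\dagger-M\|$ in place of $\Gamma$.*

The proof is in Section S4. For a correctly specified model with polynomial covering numbers and bounded $L$, part (b) gives the rate $\sqrt{\log n/n}+m^{-1/2}$. This is no larger in order than the bound obtained from correct labels in Theorem 1 of Hu and Yi (in press). Part (c) covers a small fraction of data sets that violate the model, for example through hidden confounding.

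We next give a nonparametric case in which the rate is optimal. Let all variables be categorical, and take $k(z,z')=I\{z=z'\}$. Fix $K$, sets $\mathcal C_G$ as in Theorem 2, and constants $\beta\ge1$ and $\tau,A>0$. Let $\mathfrak M_\beta$ consist of the mother distributions (2.2) with the following properties:

- $\pi_c\ge\tau$, and $Q_c$ is supported in $\mathcal C_{G_c}$.
- The law $Q_{c,j}$ of each mechanism has a Lebesgue density of $\beta$-Hölder norm at most $A$ on the Euclidean space of its free table entries.
- $\|\sum_ca_cQ_{c,j}\|\ge\tau\max_c|a_c|$ for every node $j$ and all real $a_c$, where $c$ ranges over the populations sharing a graph.

Let $q$ be the largest dimension of a single mechanism occurring in this class.

**Corollary 2.** *There are constants $c_1,c_2>0$, independent of $n$ and $m$, for which the following hold.*

*(a). An estimator that uses no labels satisfies*

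$$\sup_{\mathcal M\in\mathfrak M_\beta}\mathbb E\|\hat{\mathcal M}-\mathcal M\|\le c_1\big(n^{-\beta/(2\beta+q)}+m^{-1/2}\big).$$

*(b). Suppose that some member with a $q$-dimensional mechanism satisfies the defining conditions with a smaller $A$ and a larger $\tau$. Then every estimator has maximal risk at least $c_2n^{-\beta/(2\beta+q)}$, even if it also observes every $P_i$ and every true graph $G_i$.*

Thus correct labels do not improve the minimax rate once $m\ge n^{2\beta/(2\beta+q)}$. The exponent involves the dimension of one mechanism, rather than that of the joint table.

## 6. Sensitivity to the Conditions

The following examples show what fails when the main restrictions are removed.

**Proposition 1.** *Let $d=2$ with both variables binary, and let $G_+$ and $G_-$ be the graphs $1\to2$ and $2\to1$.*

*(a). (Compactness.) For every $\gamma>0$, there is a law that is a population for both graphs, satisfies (R2) for both, has only faithful densities in its support, and has $\mathbb E\{(\min_xp(x))^{-\gamma}\}<\infty$.*

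*(b). (Variability.) There is a law that is a population for both graphs and satisfies (R1) for both.*

*(c). (Finitely many populations.) There is a compactly supported law that is a countable mixture of $G_+$-populations and also a countable mixture of $G_-$-populations, all satisfying (R1) and (R2).*

*(d). (Growing samples.) For every $m$, there are regular mother distributions, one concentrated on $G_+$ and one on $G_-$, under which a sample of size $m$ has the same law.*

The proof is in Section S5. Part (a) builds on the classical independence properties of the Dirichlet distribution (Geiger and Heckerman 1997).

## 7. Discussion

Under the conditions above, the information in causal labels is already present in the variation between data sets. This addresses unknown noise rates, instance-dependent noise and graph-valued labels together. The price is a structural assumption on the mother distribution, which Hu and Yi (in press) do not impose.

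Several limitations remain. Strong faithfulness is restrictive in dense graphs (Uhler et al. 2013), and we do not know whether almost sure faithfulness would suffice in (R1). Proposition 1(a) rules out replacing compactness by a fixed inverse moment, but it leaves lighter tails open. Hidden confounding is covered only as contamination. The constant in (3.3) comes from a compactness argument and may be large, so labels can still help substantially in finite samples. Finally, the procedures in Section 5 establish what is statistically attainable, and we make no claim that they are computationally efficient.

## References

Allman, E. S., C. Matias, and J. A. Rhodes (2009). Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics 37*, 3099–3132.

Deshpande, A., L. Rademacher, S. Vempala, and G. Wang (2006). Matrix approximation and projective clustering via volume sampling. *Theory of Computing 2*, 225–247.

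Devroye, L. and G. Lugosi (2001). *Combinatorial Methods in Density Estimation*. Springer.

Dhir, A., S. Power, and M. van der Wilk (2024). Bivariate causal discovery using Bayesian model selection. In *International Conference on Machine Learning*.

Geiger, D. and D. Heckerman (1997). A characterization of the Dirichlet distribution through global and local parameter independence. *Annals of Statistics 25*, 1344–1369.

Guo, S., V. Tóth, B. Schölkopf, and F. Huszár (2023). Causal de Finetti: On the identification of invariant causal structure in exchangeable data. In *Advances in Neural Information Processing Systems*.

Hall, P. and X.-H. Zhou (2003). Nonparametric estimation of component distributions in a multivariate mixture. *Annals of Statistics 31*, 201–224.

Hu, P. and G. Y. Yi (in press). Addressing label noise in causation classification via kernel embeddings. *Statistica Sinica*. DOI 10.5705/ss.202023.0202.

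Huang, B., K. Zhang, J. Zhang, J. Ramsey, R. Sanchez-Romero, C. Glymour, and B. Schölkopf (2020). Causal discovery from heterogeneous/nonstationary data. *Journal of Machine Learning Research 21*(89), 1–53.

Koch, O. and C. Lubich (2010). Dynamical tensor approximation. *SIAM Journal on Matrix Analysis and Applications 31*, 2360–2375.

Lauritzen, S. L. (1996). *Graphical Models*. Oxford University Press.

Lopez-Paz, D., K. Muandet, B. Schölkopf, and I. Tolstikhin (2015). Towards a learning theory of cause-effect inference. In *International Conference on Machine Learning*, pp. 1452–1461.

Lorch, L., S. Sussex, J. Rothfuss, A. Krause, and B. Schölkopf (2022). Amortized inference for causal structure learning. In *Advances in Neural Information Processing Systems*.

Natarajan, N., I. S. Dhillon, P. Ravikumar, and A. Tewari (2013). Learning with noisy labels. In *Advances in Neural Information Processing Systems*.

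Qiao, J., R. Cai, Z. Li, et al. (2026). CDFM: Towards a general-purpose causal discovery foundation model. arXiv:2607.11508.

Reizinger, P., S. Guo, F. Huszár, B. Schölkopf, and W. Brendel (2024). Identifiable exchangeable mechanisms for causal structure and representation learning. arXiv:2406.14302.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

Saeed, B., S. Panigrahi, and C. Uhler (2020). Causal structure discovery from distributions arising from mixtures of DAGs. In *International Conference on Machine Learning*.

Schölkopf, B., D. Janzing, J. Peters, E. Sgouritsa, K. Zhang, and J. Mooij (2012). On causal and anticausal learning. In *International Conference on Machine Learning*.

Scott, C., G. Blanchard, and G. Handy (2013). Classification with asymmetric label noise: Consistency and maximal denoising. In *Conference on Learning Theory*.

Spiegelhalter, D. J. and S. L. Lauritzen (1990). Sequential updating of conditional probabilities on directed graphical structures. *Networks 20*, 579–605.

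Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Uhler, C., G. Raskutti, P. Bühlmann, and B. Yu (2013). Geometry of the faithfulness assumption in causal inference. *Annals of Statistics 41*, 436–463.

van der Vaart, A. W. and J. A. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.

Varıcı, B., D. Katz-Rogozhnikov, D. Wei, P. Sattigeri, and A. Tajer (2024). Interventional causal discovery in a mixture of DAGs. arXiv:2406.08666.

Verma, T. and J. Pearl (1990). Equivalence and synthesis of causal models. In *Uncertainty in Artificial Intelligence*.

Yakowitz, S. J. and J. D. Spragins (1968). On the identifiability of finite mixtures. *Annals of Mathematical Statistics 39*, 209–214.

Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics 13*, 768–774.

# Supplementary Material

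A set of nodes is *ancestral* if it contains the parents of its members. Every node counts as its own ancestor and descendant. We use Auerbach's lemma: every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one.

## S1. Three Lemmas

The first lemma says that a single exponential weight concentrates all members of a finite-dimensional space of signed measures. The bound is uniform over spaces of a given dimension. The determinant weighting in its proof is an $L^1$ analogue of volume sampling (Deshpande et al. 2006).

**Lemma S1.** *Let $E$ be a vector space of finite signed measures on $\Omega$ with dimension at most $r$. Let $V:\Omega\to[-b,b]^s$ be measurable, and let $T>0$. There are $t\in[0,T]^s$ and a set $Y\subset\mathbb R^s$ of at most $r$ points such that every $\tilde e=\exp\langle t,V\rangle\,e$ with $e\in E$ satisfies*

$$\int\operatorname{dist}(V,Y)\,d|\tilde e|\le r(r+1)\sqrt{2srb/T}\;\|\tilde e\|.$$

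*Proof.* We may assume $\dim E=r\ge1$. Let $f_1,\dots,f_r$ be the densities of a basis with respect to a finite measure $\lambda$. For $\omega\in\Omega^r$ put

$$\Delta(\omega)=\det[f_a(\omega_c)]_{a,c},\qquad \Sigma(\omega)=\sum_cV(\omega_c),\qquad Z(t)=\int e^{\langle t,\Sigma\rangle}|\Delta|\,d\lambda^{\otimes r}.$$

Integrability and linear independence of the $f_a$ give $0<Z(t)<\infty$. Let $\Pi_t$ be the probability measure proportional to the integrand of $Z(t)$.

The derivative $\partial_a\log Z$ is the $\Pi_t$-mean of $\Sigma_a$, so it lies in $[-rb,rb]$. The second derivative $\partial_a^2\log Z$ is the variance of $\Sigma_a$. Hence the sum of the $s$ variances has average at most $2srb/T$ over $[0,T]^s$. Fix $t$ at which the sum is at most this value, and put $\sigma(\omega)=\|\Sigma(\omega)-\mathbb E_{\Pi_t}\Sigma\|$. Then $\mathbb E_{\Pi_t}\sigma\le\sqrt{2srb/T}$.

Absorb $e^{\langle t,V\rangle}$ into the $f_a$, so that $\Pi_t$ has density $|\Delta|/Z(t)$. Let $\omega^{c\to x}$ be $\omega$ with its $c$th entry replaced by $x$. For $f$ in the span of the $f_a$, Cramer's identity reads

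$$f(x)\Delta(\omega)=\sum_cf(\omega_c)\Delta(\omega^{c\to x}).$$

Put $Y_\omega=\{V(\omega_1),\dots,V(\omega_r)\}$. For every $c$,

$$\operatorname{dist}(V(x),Y_\omega)\le\|\Sigma(\omega^{c\to x})-\Sigma(\omega)\|\le\sigma(\omega)+\sigma(\omega^{c\to x}).$$

Taking the minimum over $c$ and using Cramer's identity, we obtain

$$|f(x)\Delta(\omega)|\operatorname{dist}(V(x),Y_\omega)\le|f(x)\Delta(\omega)|\,\sigma(\omega)+\sum_c|f(\omega_c)\Delta(\omega^{c\to x})|\,\sigma(\omega^{c\to x}).$$

Integrating over $(x,\omega)$ and dividing by $Z(t)$ gives

$$\mathbb E_{\Pi_t}\int\operatorname{dist}(V,Y_\omega)|f|\,d\lambda\le(r+1)\sqrt{2srb/T}\int|f|\,d\lambda .$$

Sum this inequality over an Auerbach basis $g_1,\dots,g_r$ of the span, and choose $\omega$ at which the sum is at most its mean. Every $f$ in the span satisfies $|f|\le\|f\|_1\sum_a|g_a|$, so $Y=Y_\omega$ has the required property. ∎

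**Lemma S2.** *Let $\mathbb G$ be a nonempty set of Markov equivalent DAGs, in all of which $S\ne[d]$ is ancestral. There is a set $J\subseteq[d]\setminus S$ such that:*

*(a). Any two distinct nodes of $J$ are d-connected given $S$.*

*(b). Each $G\in\mathbb G$ has exactly one node $j\in J$ with $\mathrm{pa}(j)\subseteq S$, and all nodes of $J$ descend from it.*

*Proof.* Consider a path that is active given $S$ and joins two nodes outside $S$. A collider on it would lie in $S$, because $S$ is ancestral. Its neighbors on the path would then be noncolliders in $S$, blocking the path. It follows that two nodes outside $S$ are d-connected given $S$ exactly when they have a common ancestor outside $S$.

Let $N(u)$ consist of $u$ and the nodes outside $S$ that are d-connected to $u$ given $S$. This set is the same in all graphs of $\mathbb G$. If $j$ is a root of $G\setminus S$, then $N(j)$ is its set of descendants in $G$, and $N(j)\subseteq N(u)$ for each such descendant $u$.

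Fix $G_0\in\mathbb G$ and a root $j_0$ of $G_0\setminus S$. Put $J=\{u\notin S:N(u)=N(j_0)\}$. Part (a) is immediate.

Given $G\in\mathbb G$, choose a root $j$ of $G\setminus S$ that is an ancestor of $j_0$ in $G$. Then $N(j)\subseteq N(j_0)$. In particular, $j$ descends from $j_0$ in $G_0$, which gives the reverse inclusion. Hence $j\in J\subseteq N(j)$, and (b) follows. ∎

For $j\notin S$, a nonzero continuous function $g$ on $\mathcal X_j$, and $z\in\mathcal X_S$, define

$$H=H_j(g,z)=\{p:\mathbb E_p[g(X_j)\mid X_S=z]=0\}.$$

For $u\notin S$, let $H^u\subseteq H$ be the set of $p$ for which the signed measure

$$\lambda_u=\mathbb E_p[g(X_j)I\{X_u\in\cdot\}\mid X_S=z]$$

is zero.

**Lemma S3.** *Let $S$ be ancestral in $G$, let $j\notin S$, and let $Q$ be a $G$-population.*

*(a). If (R2) holds at node $j$, then $Q(H)=0$.*

*(b). If $u\notin S\cup\{j\}$, $\mathrm{pa}(u)\subseteq S$, and (R2) holds at node $u$, then $Q(H\setminus H^u)=0$.*

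*(c). If (R2) holds at every node other than $j$, then $Q(H^u)=0$ for every descendant $u$ of $j$.*

*Proof.* (a) If $g$ is constant, then $H$ is empty. Otherwise, condition on all mechanisms except the $j$th. They determine the law $\lambda$ of $X_{\mathrm{pa}(j)}$ given $X_S=z$. The expectation defining $H$ is the random variable in (R2) for $g$ and $\lambda$, so it is almost surely nonzero.

(b) Condition on all mechanisms except the $u$th. They determine the continuous function $h(x_u)=\mathbb E_p[g(X_j)\mid X_u=x_u,X_S=z]$. We have $p\in H^u$ exactly when $h=0$. We have $p\in H$ exactly when $\int h(x_u)p_{u\mid\mathrm{pa}(u)}(x_u\mid z_{\mathrm{pa}(u)})\,dx_u=0$. The latter is impossible for a nonzero constant $h$, and it has probability zero for nonconstant $h$ by (R2).

(c) We argue by induction along a directed path from $j$ to $u$. The path avoids $S$. Positivity of $p$ gives $\lambda_j\ne0$. Let $v\to v'$ be an edge of the path, with $\lambda_v\neq0$ almost surely. The signed measure

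$$\lambda=\mathbb E_p[g(X_j)I\{X_{\mathrm{pa}(v')}\in\cdot\}\mid X_S=z]$$

has marginal $\lambda_v$, so it is almost surely nonzero. It does not depend on the mechanism of $v'$. By the factorization of $p$, the density of $\lambda_{v'}$ is $\int p_{v'\mid\mathrm{pa}(v')}\,d\lambda$. Conditioning on the other mechanisms and applying (R2) with any nonconstant $h$ gives $\lambda_{v'}\ne0$ almost surely. ∎

## S2. Separating the Possible Roots

Fix $S\subset[d]$. For $j\notin S$, let $R$ be the complement of $S\cup\{j\}$, and put

$$\xi_j(p)=p_{j\mid S},\qquad\zeta_j(p)=(p_S,\ p_{R\mid S\cup\{j\}}).$$

The map $(\xi_j,\zeta_j)$ is a homeomorphism from $\mathcal P$ onto a product space. A signed measure has *$j$-rank at most $r$* if it is a sum of $r$ products of finite signed measures in these coordinates. If $S$ is ancestral in $G$ and $\mathrm{pa}(j)\subseteq S$, every $G$-population has $j$-rank one. A measure is *$j$-diffuse* if it gives zero mass to every set $H_j(g,z)$.

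**Proposition S1.** *Let $J\subseteq[d]\setminus S$. Let $\mathcal C\subset\mathcal P$ be compact, and suppose that $X_u$ and $X_j$ are dependent given $X_S$ under every $p\in\mathcal C$, for all distinct $u,j\in J$. For each $j\in J$, let $(D^j_\nu)_\nu$ be a norm-bounded sequence of signed measures of $j$-rank at most $r$. Assume that $|D^j_\nu|(\mathcal P\setminus\mathcal C)\to0$ and that $|D^j_\nu|$ converges weakly to a $j$-diffuse measure $\Theta_j$.*

*If $\|\sum_jD^j_\nu\|\to0$, then $\Theta_j=0$ for every $j\in J$.*

*Proof.* The claim is trivial if $|J|=1$ or $\mathcal C$ is empty. Since $\|D^j_\nu\|\to\Theta_j(\mathcal P)$, we may pass to subsequences and make changes of vanishing norm.

**Step 1: choosing the weights.** Let $p\in\mathcal C$, and let $u\ne j$ belong to $J$. By dependence, there are $z\in\mathcal X_S$ and $a,a'\in\mathcal X_u$ for which

$$x_j\longmapsto\frac{p_{u\mid S\cup\{j\}}(a\mid z,x_j)}{p_{u\mid S\cup\{j\}}(a'\mid z,x_j)}\quad\text{is nonconstant.}\tag{S.1}$$

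This property is open in $p$ and depends only on $\zeta_j(p)$. By compactness, each $u$ has a finite list of triples $(z,a,a')$ such that, for every $p\in\mathcal C$ and every $j\in J\setminus\{u\}$, some listed triple satisfies (S.1). Pad the lists to a common length $s$.

Extend each triple to two points $x,x'$ that equal $z$ on $S$, equal $a$ and $a'$ at $u$, and agree elsewhere. Define continuous maps $U_u,V_u:\mathcal P\to\mathbb R^s$ whose respective coordinates are

$$\log\frac{p(x)}{p(x')}\qquad\text{and}\qquad\log\frac{p_{u\mid S}(a\mid z)}{p_{u\mid S}(a'\mid z)} .$$

Then $V_j$ is a function of $\xi_j$. By the chain rule, $U_j-V_j$ is a function of $\zeta_j$, and so is $U_u$ for each $u\ne j$. Thus, for any vectors $t_u\in\mathbb R^s$ and every $j\in J$,

$$w:=\exp\sum_{u\in J}\langle t_u,U_u\rangle=\exp\langle t_j,V_j\rangle\times(\text{a positive function of }\zeta_j).\tag{S.2}$$

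Restrict $D^j_\nu$ to the compact rectangle $\xi_j(\mathcal C)\times\zeta_j(\mathcal C)$. This preserves the rank bound and changes the measure by $o(1)$. Let $b$ bound the absolute values of all coordinates of all $U_u$ and $V_u$ on the union of these rectangles.

**Step 2: controlling the fibers.** Fix $j$, and let $\lambda^j_\nu$ be the $\xi_j$-marginal of $|D^j_\nu|$. Write $D^j_\nu=\sum_{a=1}^r\alpha_{\nu a}\otimes\beta_{\nu a}$, where the $\beta_{\nu a}$ form an Auerbach basis of the span of the second factors, and zero terms are added if needed. For every Borel set $F$,

$$|\alpha_{\nu a}(F)|\le\|D^j_\nu(F\times\cdot)\|\le\lambda^j_\nu(F),$$

so $|\alpha_{\nu a}|\le\lambda^j_\nu$.

For $c\in\mathbb R^r$, put $\alpha_\nu[c]=\sum_ac_a\alpha_{\nu a}$. The seminorms $c\mapsto\|\alpha_\nu[c]\|$ are uniformly Lipschitz. Along a subsequence they converge locally uniformly to a seminorm, whose kernel we denote by $N_0$.

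Let $\beta_\nu=\sum_a|\beta_{\nu a}|$ and $c_\nu=(d\beta_{\nu a}/d\beta_\nu)_a$. Then

$$D^j_\nu(d\xi,d\zeta)=\alpha_\nu[c_\nu(\zeta)](d\xi)\,\beta_\nu(d\zeta),\qquad\int\|c_\nu\|\,d\beta_\nu\le r .$$

We call $\alpha_\nu[c_\nu(\zeta)]$ the *fiber* at $\zeta$. The variation measure of $D^j_\nu$ is obtained by taking the variation of each fiber.

Replace $c_\nu(\zeta)$ by its orthogonal projection onto $N_0^\perp$, keeping $\lambda^j_\nu$ as already defined. This changes $D^j_\nu$ by $o(1)$. All fibers now lie in

$$E^j_\nu=\{\alpha_\nu[c]:c\in N_0^\perp\}.$$

The limiting seminorm is a norm on $N_0^\perp$. Hence there is a constant $C_0$ such that, for all $j$ and all large $\nu$,

$$|e|\le C_0\|e\|\,\lambda^j_\nu\qquad\text{for every }e\in E^j_\nu .\tag{S.3}$$

**Step 3: anticoncentration.** We claim that, for $u\ne j$,

$$\lim_{\eta\downarrow0}\ \limsup_\nu\ \sup_{\zeta\in\zeta_j(\mathcal C),\ y\in\mathbb R^s}\lambda^j_\nu\{\xi:\|V_u(\xi,\zeta)-y\|\le\eta\}=0.\tag{S.4}$$

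Otherwise these masses exceed some $\varepsilon_0>0$ along a sequence with $\nu\to\infty$ and $\eta\to0$. By compactness, we may take $\zeta\to\zeta^*$ and $y\to y^*$.

The measures $\lambda^j_\nu$ converge weakly to the $\xi_j$-marginal $\lambda^j$ of $\Theta_j$. Uniform continuity of $V_u$ and the portmanteau theorem give $\lambda^j\{\|V_u(\xi,\zeta^*)-y^*\|\le\eta\}\ge\varepsilon_0$ for every $\eta>0$. Hence $\lambda^j\{V_u(\xi,\zeta^*)=y^*\}\ge\varepsilon_0$.

Take a listed triple that satisfies (S.1) at $\zeta^*$, and let $y_0$ be the corresponding coordinate of $y^*$. The equation $V_u(\xi,\zeta^*)=y^*$ implies $\int g(x_j)\xi(x_j\mid z)\,dx_j=0$, where

$$g(x_j)=p_{u\mid S\cup\{j\}}(a\mid z,x_j)-e^{y_0}p_{u\mid S\cup\{j\}}(a'\mid z,x_j)$$

is computed from $\zeta^*$. By (S.1), $g\ne0$. This contradicts the $j$-diffuseness of $\Theta_j$ and proves (S.4).

**Step 4: separated scales.** Put $\varepsilon=1/(4d)$. We choose positive numbers $\eta_u$ and $T_u$, independent of $\nu$, in decreasing order of $u\in J$. Suppose that $T_j$ has been chosen for all $j>u$. By (S.4), choose $\eta_u$ so that the limit superior there is less than

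$$\varepsilon\big/\big(rC_0e^{2sbT_j}\big)\qquad\text{for every }j>u .$$

Then choose $T_u$ so that $r(r+1)\sqrt{2srb/T_u}\le\varepsilon\eta_u$.

For each large $\nu$, apply Lemma S1 to $E^u_\nu$, $V_u$ and $T_u$, obtaining $t_u$ and $Y_u$. Use these $t_u$ in (S.2), and put

$$\tilde D^j=wD^j_\nu,\qquad A_u=\{p:\operatorname{dist}(V_u(p),Y_u)\le\eta_u\}.$$

By (S.2), each fiber $\tilde e$ of $\tilde D^j$ has the form $\exp\langle t_j,V_j\rangle\,e$ with $e\in E^j_\nu$. Lemma S1 and Markov's inequality, applied on each fiber, give

$$|\tilde D^j|(A_j^c)\le\varepsilon\|\tilde D^j\|.$$

By (S.3), each fiber also satisfies $|\tilde e|\le C_0e^{2sbT_j}\|\tilde e\|\,\lambda^j_\nu$. This bound does not involve $T_u$ for any $u\ne j$. Since $Y_u$ has at most $r$ points, the choice of $\eta_u$ gives

$$|\tilde D^j|(A_u)\le\varepsilon\|\tilde D^j\|\qquad\text{for }u<j .$$

The sets $B_j=A_j\setminus\bigcup_{u<j}A_u$ are disjoint, and $|\tilde D^j|(B_j^c)\le d\varepsilon\|\tilde D^j\|$. Therefore

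$$\Big\|\sum_j\tilde D^j\Big\|\ge\sum_j|\tilde D^j|(B_j)-\sum_j|\tilde D^j|(B_j^c)\ge\frac12\sum_j\|\tilde D^j\|.$$

On the rectangles, $|\log w|\le sb\sum_uT_u$. It follows that

$$\sum_j\|D^j_\nu\|\le2\exp\Big(2sb\sum_uT_u\Big)\Big\|\sum_jD^j_\nu\Big\|\longrightarrow0 .\qquad∎$$

## S3. Proofs of Theorems 1 and 2

### S3.1 An Induction Common to Both Proofs

Let $\mathcal M^\nu$ and $\bar{\mathcal M}^\nu$ be admissible with a bounded number of populations. Suppose that each $\bar M^\nu_G$ is supported in a fixed compact set $\mathcal C_G$ of densities faithful to $G$. For numbers $\delta_\nu>0$, put

$$D_{\nu,G}=(M^\nu_G-\bar M^\nu_G)/\delta_\nu,\qquad D_{\nu,\mathbb G}=\sum_{G\in\mathbb G}D_{\nu,G}.$$

Assume that the $D_{\nu,G}$ are norm bounded and that $\|\sum_GD_{\nu,G}\|\to0$.

Fix a Markov equivalence class $\mathbb K$, and put $\mathcal C=\bigcup_{G\in\mathbb K}\mathcal C_G$. The densities faithful to different classes form disjoint Borel sets, so $\|D_{\nu,\mathbb K}\|\to0$. For $G\in\mathbb K$, the measure $D_{\nu,G}$ is nonnegative outside $\mathcal C$. Hence $|D_{\nu,G}|(\mathcal P\setminus\mathcal C)\le\|D_{\nu,\mathbb K}\|\to0$. Since $\mathcal C$ is compact, we can pass to a subsequence along which $|D_{\nu,\mathbb G}|$ converges weakly to a measure $\Theta_{\mathbb G}$ for every $\mathbb G\subseteq\mathbb K$.

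Call $(\mathbb G,S)$ a *vanishing pair* if $\mathbb G\subseteq\mathbb K$ is nonempty, $S$ is ancestral in all its graphs, these graphs agree on $S$, and $\Theta_{\mathbb G}=0$. The pair $(\mathbb K,\emptyset)$ is vanishing.

Given a vanishing pair with $S\ne[d]$, take $J$ from Lemma S2. The sets

$$\mathbb G_j=\{G\in\mathbb G:\mathrm{pa}(j)\subseteq S\},\qquad j\in J,$$

partition $\mathbb G$, and $D_{\nu,\mathbb G_j}$ has bounded $j$-rank. Lemma S2(a) and faithfulness on $\mathcal C$ give the dependence required by Proposition S1. Suppose that

$$\Theta_{\mathbb G_j}\text{ is }j\text{-diffuse for every }j\in J.\tag{S.5}$$

Then Proposition S1 gives $\Theta_{\mathbb G_j}=0$. In every graph of $\mathbb G_j$, the parents of $j$ are its neighbors in $S$, so these graphs agree on $S\cup\{j\}$. Thus each nonempty $\mathbb G_j$ forms a vanishing pair with $S\cup\{j\}$.

A vanishing pair with $S=[d]$ contains a single graph. Consequently, if (S.5) holds at every vanishing pair in every class, then

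$$\|D_{\nu,G}\|\to0\quad\text{for all }G,\text{ along a subsequence.}\tag{S.6}$$

### S3.2 Proof of Theorem 1

For (b), take $\bar{\mathcal M}^\nu=\mathcal M$ and $\delta_\nu=1$, and let $\mathcal C_G$ be the support of $M_G$. Since $|D_{\nu,G}|\le M^\nu_G+M_G=D_{\nu,G}+2M_G$, at any vanishing pair we have

$$|D_{\nu,\mathbb G_j}|\le D_{\nu,\mathbb G}+2\sum_{G\in\mathbb G}M_G,\qquad\text{and hence}\qquad\Theta_{\mathbb G_j}\le2\sum_{G\in\mathbb G}M_G .$$

The last measure is $j$-diffuse by Lemma S3(a). Thus (S.5) and (S.6) hold. The argument applies to every subsequence, which proves (b). Part (a) is the case of a constant sequence. ∎

### S3.3 Proof of Theorem 2

The first inequality in (3.3) is the triangle inequality. Suppose that the second fails for every constant. Then there are $\bar{\mathcal M}^\nu\in\mathfrak M$ and admissible $\mathcal M^\nu$ with at most $K$ populations such that

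$$\delta_\nu:=\|\mathcal M^\nu-\bar{\mathcal M}^\nu\|>0,\qquad\|M^\nu-\bar M^\nu\|/\delta_\nu\to0 .$$

This is the setting of Section S3.1, with $\sum_G\|D_{\nu,G}\|=1$. It suffices to verify (S.5), since (S.6) is then a contradiction.

By compactness, we may assume $\bar{\mathcal M}^\nu\to\mathcal M\in\mathfrak M$. As $\delta_\nu\le2$, we also have $M^\nu\to M$. Theorem 1(b) gives $\mathcal M^\nu\to\mathcal M$.

**Step 1: a first-order expansion.** The following is a version for measures of the tangent space calculation for tensors of fixed multilinear rank (Koch and Lubich 2010). Let $K_G$ be the number of populations of $\mathcal M$ with graph $G$. If $K_G\ge1$, write

$$M_G=\sum_{c=1}^{K_G}\pi_c\bigotimes_jQ_{c,j}$$

in the mechanism coordinates of $G$. By (R3), there are bounded measurable functions $\phi_{c,j}$ with $\int\phi_{c,j}\,dQ_{c',j}=I\{c=c'\}$.

For a signed measure $F$ on $\mathcal P_G$, let $L_{c,j}(F)$ be the $j$th marginal of $\pi_c^{-1}\big(\prod_{u\ne j}\phi_{c,u}\big)F$. The map $L_{c,j}$ is bounded and linear, and $L_{c,j}(M_G)=Q_{c,j}$.

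Suppose that $F$ is a finite sum of products and is close to $M_G$. For each $j$, the $K_G$ measures $L_{c,j}(F)$ are then linearly independent, and they lie in the span of the $j$th factors of $F$. So $F$ has at least $K_G$ terms. Since $\sum_GK_G=K$, both $M^\nu_G$ and $\bar M^\nu_G$ have exactly $K_G$ terms for large $\nu$. In particular, both vanish when $K_G=0$.

For either of these two measures $F$, the $L_{c,j}(F)$ therefore form a basis of the span of its $j$th factors. Hence

$$F=\sum_{c_1,\dots,c_d}W_F(c_1,\dots,c_d)\bigotimes_jL_{c_j,j}(F)$$

for a real array $W_F$. Integrating against the functions $\prod_j\phi_{c'_j,j}$ gives a square linear system for $W_F$. Its matrix and right side are Lipschitz in $F$ near $M_G$, and the matrix is the identity at $M_G$. Thus the two arrays differ by $O(\delta_\nu)$, as do the corresponding factors $L_{c,j}(F)$.

Subtract the two representations, changing one factor at a time. Every resulting term has one difference of size $O(\delta_\nu)$, while its remaining measure factors converge in norm to the $Q_{c,u}$. With $\bar Q_u=K_G^{-1}\sum_cQ_{c,u}$, this gives

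$$|D_{\nu,G}|\le\sum_{v=1}^d\gamma_{\nu,v}\otimes\bigotimes_{u\ne v}\bar Q_u+\epsilon_\nu,$$

where the $\gamma_{\nu,v}$ are positive measures of bounded mass and $\|\epsilon_\nu\|\to0$.

The mass of $|D_{\nu,G}|$ outside $\mathcal C$ tends to zero. We may therefore restrict $\gamma_{\nu,v}$ to the compact image of $\mathcal C$ under the $v$th mechanism map, and pass to weak limits. Each $\bar Q_u$ satisfies (R2). We conclude that

$$\Theta_{\{G\}}\text{ is dominated by a finite sum of multiples of }G\text{-populations, each satisfying (R2) at all but at most one node.}\tag{S.7}$$

**Step 2: verification of (S.5).** Consider a vanishing pair, and abbreviate $\Theta_u=\Theta_{\mathbb G_u}$. Note that $\Theta_u\le\sum_{G\in\mathbb G_u}\Theta_{\{G\}}$. Fix $j\in J$, a set $H=H_j(g,z)$, and a node $u\in J\setminus\{j\}$.

Take one of the populations in (S.7), for a graph $G\in\mathbb G$. If it satisfies (R2) at $j$, then it gives $H$ zero mass by Lemma S3(a). Otherwise it satisfies (R2) at all other nodes, and we have the following.

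- If $G\in\mathbb G_u$, it gives $H\setminus H^u$ zero mass by Lemma S3(b).
- If $G\in\mathbb G_j$, then $u$ descends from $j$ by Lemma S2(b), so it gives $H^u$ zero mass by Lemma S3(c).

It follows that

$$\Theta_u(H\setminus H^u)=0\qquad\text{and}\qquad\Theta_j(H^u)=0 .$$

Because $\Theta_{\mathbb G}=0$, the triangle inequality gives $\Theta_j\le\sum_{u\ne j}\Theta_u$. Hence

$$\Theta_j(H)\le\sum_{u\ne j}\Theta_j(H^u)+\sum_{u\ne j}\Theta_u(H\setminus H^u)=0 .$$

This proves (S.5) and completes the proof. ∎

## S4. Proofs for Sections 4 and 5

### S4.1 Proof of Corollary 1

Theorem 1 determines every $M_G$. The nonzero $M_G$ are linearly independent. Indeed, suppose that $\sum_Ga_GM_G=0$ were a nontrivial relation. For small $\varepsilon>0$, the measures $(1+\varepsilon a_G)M_G$ would define a different admissible mother distribution with the same unlabeled law, contradicting Theorem 1.

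The observable measure $\mathbb P(P\in\cdot\,,\,l^*=b)$ equals $\sum_GT(G,b)M_G$, so it determines the coefficients $T(G,b)$. This gives the joint law of $(G,l^*)$, and hence the remaining claims. ∎

### S4.2 Proof of Theorem 3

Independence is preserved under weak limits, so each $\mathfrak M_r$ is weakly compact. The map $\mu_k$ is continuous and injective, and hence is a homeomorphism on compact subsets of $\mathcal P$. By the choice of the $f_a$, the metric $\varrho$ induces weak convergence of laws on $\bigcup_G\mathcal C^r_G$. Continuous rules are dense in $L^1(M)$ among measurable rules, so $\inf_aR_{\mathcal M}(f_a)=R_0$.

A variance bound and (2.1) give $\mathbb E\varrho(F_n,M)\le n^{-1/2}+m^{-1/2}=\varepsilon^2$. Thus the event $\{\varrho(F_n,M)\le\varepsilon\}$ has probability at least $1-\varepsilon$. We work on this event.

Let $r_0$ be the least index with $\mathcal M\in\mathfrak M_{r_0}$. The index selected in Step 2 is at most $r_0$, so

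$$\mathcal B\subseteq\mathcal B_\varepsilon:=\{\mathcal M'\in\mathfrak M_{r_0}:\varrho(M',M)\le2\varepsilon\}.$$

By Theorem 1(a), the compact sets $\mathcal B_\varepsilon$ decrease to $\{\mathcal M\}$ as $\varepsilon\downarrow0$. They eventually lie in any given weak neighborhood of $\mathcal M$. If $r_0>1$, they therefore eventually miss the closed set $\mathfrak M_{r_0-1}$. So for small $\varepsilon$ the selected index is $r_0$, and $\mathcal M\in\mathcal B$.

By (2.1), the conditional error probability of the returned rule on a new data set is then at most the minimum in Step 3. For any fixed $a\le n$, that minimum is at most

$$\sup_{\mathcal M'\in\mathcal B_\varepsilon}R_{\mathcal M'}(f_a)+L_am^{-1/2},$$

which converges to $R_{\mathcal M}(f_a)$. Taking the infimum over $a$ bounds the limit superior of the error probability by $R_0$. The error probability is also at least $R_0$, because the new sample is independent of its graph given its distribution. ∎

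### S4.3 Proof of Theorem 4

Put $h=h_a-h_b$. For $\mu,\mu'\in\mathcal H_k$,

$$|h(\mu)|-h(\mu)\operatorname{sign}h(\mu')\le2|h(\mu)-h(\mu')|\le4L\|\mu-\mu'\|_{\mathcal H_k}.$$

Take $\mu=\mu_k(p)$, and let $\mu'$ be the empirical embedding of $m_i$ draws from $p$. Take expectations, integrate over $\Lambda$, and average over $i$. By (2.1),

$$\|M^a-M^b\|\le\psi_{ab}(M^a)-\psi_{ab}(M^b)+4Lm^{-1/2}.$$

Let the $P_i$ have law $M^\dagger$, let $M^\circ$ be the candidate nearest to $M$, and let $\hat M$ be the unlabeled law of $\hat{\mathcal M}$. The last display and the definition of $\hat{\mathcal M}$ give

$$\begin{aligned}\|\hat M-M^\circ\|&\le2\max_{a,b}|\hat\psi_{ab}-\psi_{ab}(M^\circ)|+4Lm^{-1/2}\\&\le2\max_{a,b}|\hat\psi_{ab}-\psi_{ab}(M^\dagger)|+2\|M^\dagger-M\|+2\|M-M^\circ\|+4Lm^{-1/2}.\end{aligned}$$

Each $\hat\psi_{ab}$ is an average of $n$ independent variables in $[-1,1]$. By Hoeffding's lemma, the last maximum has expectation at most $\sqrt{2\log(2N^2)/n}$. Hence $\mathbb E\|\hat M-M\|\le\Gamma+2\|M^\dagger-M\|$. Theorem 2 now gives (a) and its extension in (c).

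Let $\hat f$ minimize the risk under $\hat{\mathcal M}$, and let $f$ be any other classifier in the class. The loss of $\hat f$ minus the loss of $f$ is bounded by $B$ in absolute value and has nonpositive mean under $\hat{\mathcal M}$. Its mean under $\mathcal M$ is therefore at most $B\|\hat{\mathcal M}-\mathcal M\|$. This proves (b) and the rest of (c). ∎

### S4.4 Proof of Corollary 2

(a) Absolute continuity of the mechanism laws gives (R2). The defining conditions give (R1) and (R3). By the Arzelà–Ascoli theorem, $\mathfrak M_\beta$ is compact in total variation. Thus Theorem 2 applies.

A $\beta$-Hölder ball on a cube of dimension at most $q$ has supremum-norm entropy $O(\varepsilon^{-q/\beta})$ (van der Vaart and Wellner 1996, Theorem 2.7.1). The total variation distance between products of probability measures is at most the sum of the distances between their factors. So $\mathfrak M_\beta$ contains an $\varepsilon$-net with $\log N=O(\varepsilon^{-q/\beta})$, which we take as the candidate list.

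To verify (R4), choose one graph in each equivalence class $\mathbb K$. Take Lebesgue measure in its mechanism coordinates, restricted to $\bigcup_{G\in\mathbb K}\mathcal C_G$. Let $\Lambda$ be the normalized sum of these measures. Coordinate changes between Markov equivalent graphs are smooth diffeomorphisms. The $\Lambda$-density of a candidate is therefore a sum of products of mechanism densities and smooth Jacobians.

Since $\beta\ge1$, these densities are bounded and Lipschitz in the table $p=\mu_k(p)$ on each of the compact sets, uniformly over $\mathfrak M_\beta$. The sets for different classes are disjoint and hence a positive distance apart. McShane's extension theorem, which extends a real Lipschitz function from any subset with the same constant, gives (R4) with $L$ independent of $\varepsilon$. Apply Theorem 4 with $\varepsilon=n^{-\beta/(2\beta+q)}$.

(b) Start from the specified member, and choose a cube on which the density of its $q$-dimensional mechanism is bounded away from zero. Place in this cube disjoint smooth bumps of width $h$, height $c_0h^\beta$ and integral zero, with their number of order $h^{-q}$. For small fixed $c_0$, adding any subset of the bumps gives a member of $\mathfrak M_\beta$.

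Switching one bump changes $\mathcal M$ by order $h^{\beta+q}$ in total variation, and these changes have disjoint supports. The corresponding squared Hellinger distance for one observation $(P_i,G_i)$ is $O(h^{2\beta+q})$. The samples carry no further information given the $P_i$. With $h$ a small multiple of $n^{-1/(2\beta+q)}$, neighboring hypotheses therefore have testing error bounded away from zero. Assouad's lemma (Tsybakov 2009, Section 2.7) bounds the maximal risk below by a constant times $h^{-q}h^{\beta+q}=h^\beta$. ∎

## S5. Proof of Proposition 1

(a) Draw the $2\times2$ table from the Dirichlet distribution with all four parameters equal to $\gamma+1$. The stated inverse moment is finite. By the aggregation property of the Dirichlet distribution, $p_1$ is independent of $p_{2\mid1}$, and $p_2$ is independent of $p_{1\mid2}$.

Condition on the odds ratio lying in $[2,3]$. This event is determined by $p_{2\mid1}$ alone and also by $p_{1\mid2}$ alone, so both independences persist. All densities in the support are faithful. The mechanism laws remain absolutely continuous, which gives (R2).

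(b) Take a point mass at any positive table in which the two variables are dependent.

(c) Take a law with a continuous density whose support is a compact set of positive tables with odds ratio greater than one. In the mechanism coordinates of either graph, it has a continuous density $f$ on the unit cube.

Let $f_r$ equal the minimum of $f$ on each closed dyadic cube of generation $r$. Then $f_0=0$ and $f_r\uparrow f$ almost everywhere. Each $f_r-f_{r-1}$ is a finite nonnegative combination of indicators of closed cubes contained in $\{f>0\}$. The uniform law on such a cube is a population satisfying (R1) and (R2). Summing over $r$ gives the required mixture for either graph.

(d) Let $\mathcal A_\pm$ be the set of laws of a sample of size $m$ generated by regular mother distributions concentrated on $G_\pm$. Both are nonempty convex subsets of a finite-dimensional space. Populations on shrinking cubes approximate any faithful table. Hence both sets have as their closure the closed convex hull of $\{p^{\otimes m}:p\text{ is faithful to }G_\pm\}$. Nonempty finite-dimensional convex sets with the same closure have the same nonempty relative interior (Rockafellar 1970, Theorems 6.2 and 6.3). Therefore $\mathcal A_+\cap\mathcal A_-\ne\emptyset$. ∎
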